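\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\conv}{conv}

\title{Nonsmooth Convex Optimization up to Rescaling\\ from Uncalibrated Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

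\begin{document}
\maketitle

\begin{abstract}
A Stochastic Order Oracle draws a fresh random loss for each query and reports which of two points is better under it. A positive random rescaling of the loss changes no answer but moves the minimizer of the mean, so the mean cannot be minimized. We ask whether this is the only obstruction: can one minimize the mean of \emph{some} rescaling? We show that polynomially many comparisons suffice. For arbitrary convex $M$-Lipschitz sample losses on a domain of diameter $D$ in $\R^d$, our method reaches expected error $\varepsilon$ with $\widetilde O(d^2(MD/\varepsilon)^6)$ comparisons, for a rescaling with mean one and values at most $\widetilde O(\sqrt d\,(MD/\varepsilon)^2)$. In particular, it finds an approximately Pareto optimal point although it questions each sample only once. The method compares its current point with a random point of its own past. The usual two-point method fails at this task: on a smooth strongly convex instance, every average of its iterates can stay Pareto dominated. Finally, we show that on a ball of radius $R$, vanishing error is possible with rescalings bounded by $W$ if and only if $W\ge d+1$, and that without rescaling the minimax error tends to exactly $MR/2$.
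\end{abstract}

\section{Introduction}\label{sec:intro}

Preference data usually come from many sources, each consulted briefly. A visitor to a website picks one of two layouts and leaves, or an annotator judges a single pair of outputs. If source $\xi$ has loss $f(\cdot,\xi)$, the standard goal is
\begin{equation}\label{eq:problem}
\min_{x\in Q}\ \E_\xi f(x,\xi),\qquad Q\subset\R^d\text{ compact and convex},
\end{equation}
and the available feedback is $\sign(f(x,\xi)-f(y,\xi))$ for a fresh $\xi$. This is the \emph{Stochastic Order Oracle} of \cite{lobanov}. Kovalev, Stonyakin and Gasnikov \cite{ksg} prove a constant lower bound on the error for \eqref{eq:problem} in this model. Their argument is that $f(x,\xi)$ and $w(\xi)f(x,\xi)$ produce the same answers whenever $w>0$. They then restore convergence by assuming a probit or linear law for the answers.

\paragraph{Optimization up to rescaling.}
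We keep the oracle uncalibrated and concede only what that argument takes away. The algorithm must return a near-minimizer of
\[
f_w(x):=\E_\xi\big[w(\xi)f(x,\xi)\big]
\]
for some weight $w\ge0$ with $\E w=1$. By duality, this asks for a point that no other point improves substantially for almost all samples at once.

The requirement is modest, but the obvious ways to meet it are unavailable. One cannot fix a sample and minimize its loss, because samples do not return. One can run an election on a net of $Q$, but the net has exponential size. One can look for a zero of the field $\E_\xi[\nabla f(x,\xi)/\|\nabla f(x,\xi)\|]$, which local comparisons estimate. In general, however, this field is neither a gradient nor monotone, and the existence of an equilibrium rests on a fixed-point theorem.

\paragraph{Our contribution.}
\begin{itemize}
\item \textbf{A polynomial method} (Theorem~\ref{thm:main}). For arbitrary convex Lipschitz sample losses, Algorithm~\ref{alg:dap} has error $\widetilde O(d^{1/3}N^{-1/6})$ up to rescaling after $N$ comparisons. For strongly convex sample losses the error is $\widetilde O(d^{4/9}N^{-2/9})$ at any fixed confidence. To our knowledge, no bound polynomial in $d$ and $1/\varepsilon$ was known for finding an $\varepsilon$-Pareto optimal point in this model, even for smooth losses.
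\item \textbf{Failure of the two-point method} (Theorem~\ref{thm:cycle}). The projected comparison method can stay in a convex set of Pareto dominated points, so no averaging rule repairs it.
\item \textbf{The amount of rescaling needed} (Theorem~\ref{thm:bounded}). With weights bounded by $W$, the minimax error on a ball vanishes exactly when $W\ge d+1$. For $W=1$, which is problem \eqref{eq:problem}, its limit is $MR/2$. The lower bound of \cite{ksg} for this class is $5MR/32$.
\end{itemize}

\paragraph{Related work.}
The rescaling obstruction appears in \cite{saha} and \cite{ksg}. The authors of \cite{chen} show that it also hides the direction of the mean gradient. The positive results for stochastic objectives in \cite{ksg,chen} assume that the law of an answer carries information about the size of the loss difference. Exact comparisons of a single deterministic objective are treated in \cite{saha,scheinberg,richtarik}.

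In social choice, zeros of the mean normalized gradient are called \emph{directional equilibria}. They exist and are Pareto efficient under mild conditions \cite{hylland,chung}. The closest algorithmic work is iterative local voting \cite{garg}, in which each sampled voter moves the current point. Convergence is proved there for norm-type and separable losses, and general convergence is described as open. Linear utilities with few questions per voter are studied in \cite{ge26}. Fitting a linear reward model to comparisons can violate Pareto efficiency \cite{ge24}; see also the survey \cite{halpern}. The number $d+1$ in Theorem~\ref{thm:bounded} comes from Greenberg's theorem on supermajority equilibria \cite{greenberg}, and part (c) of that theorem is a finite-sample version of his result.

Our method uses known components: one-point gradient estimates \cite{flaxman}, and the online-to-nonconvex conversion of \cite{cutkosky}, in which an online learner chooses the steps and gradients are sampled along them. Playing against one's own history is the idea of fictitious play \cite{brown}, and the resulting score is a Borda score. The new ingredient is Lemma~\ref{lem:collision}, which shows that stationarity against the history forces Pareto optimality at most times. Table~\ref{tab:comparison} lists the guarantees.

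\begin{table}[t]
\centering\small
\caption{Guarantees when each sample is consulted once. Rates show only $d$ and $N$.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Sample losses & Target & Error\\
\midrule
\cite[Theorem 1]{ksg} & convex & mean & $\ge 5MR/32$\\
\cite[Theorem 2]{ksg} & common loss $+$ Gaussian linear term & mean & $O(dN^{-1/2})$\\
\cite{garg}$^{\star}$ & norm-type or separable & mean or median & $\to0$ almost surely\\
\midrule
Theorem~\ref{thm:main}(a) & convex & rescaled mean & $\widetilde O(d^{1/3}N^{-1/6})$\\
Theorem~\ref{thm:main}(b)$^{\dagger}$ & strongly convex & rescaled mean & $\widetilde O(d^{4/9}N^{-2/9})$\\
Theorem~\ref{thm:bounded}(a) & convex & mean & $\to MR/2$, optimal\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^{\star}$Each sample reports a local move rather than a bit. $^{\dagger}$At fixed confidence.}
\end{table}

\section{Setup and Main Definitions}\label{sec:setup}

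Norms are Euclidean, $\B(c,r)$ is a closed ball, and $Q$ is compact and convex with diameter $D>0$. The letters $u$ and $e$ denote uniform random points of the unit ball $\B^d$ and the unit sphere $\Sph^{d-1}$. An \emph{instance} consists of a law of $\xi$ and a jointly measurable $f$ such that every $f(\cdot,\xi)$ is convex and $M$-Lipschitz. A convex $M$-Lipschitz function on a convex set extends to $\R^d$ with the same properties, so we regard the losses as defined everywhere.

\begin{definition}[Stochastic Order Oracle]
Given $(x,y)$, the oracle draws a fresh $\xi$ and returns $O(x,y)=\sign(f(x,\xi)-f(y,\xi))$. In case of a tie it returns a fair random sign.
\end{definition}

With the convention $\sign0=0$, the mean answer is $\E_\xi\sign(f(x,\xi)-f(y,\xi))$.

\begin{definition}[Error up to rescaling]
For $W\ge1$, let $\cW_W$ be the set of measurable weights with $0\le w\le W$ and $\E w(\xi)=1$. For $x\in Q$, put
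\[
\Gap_W(x):=\inf_{w\in\cW_W}\ \max_{y\in Q}\ \E\big[w(\xi)\big(f(x,\xi)-f(y,\xi)\big)\big]\ \in[0,MD].
\]
\end{definition}

The inner maximum is $f_w(x)-\min_Qf_w$. Thus $\Gap_1$ is the usual error in \eqref{eq:problem}, and $\Gap_W$ is nonincreasing in $W$. For a deterministic loss, every $\Gap_W$ is the usual error. Replacing $w$ by $(1-\tau)w+\tau$ with $\tau\downarrow0$ shows that strictly positive weights give the same infimum. Such weights leave the oracle unchanged.

If some $y\in Q$ improves on $x$ by $\varepsilon$ for every sample, then $\Gap_W(x)\ge\varepsilon$ for all $W$. The following lemma, proved in Appendix~\ref{app:lemmas}, gives quantitative converses.

\begin{lemma}\label{lem:dual}
Let $x\in Q$ and $W\ge1$.
\begin{enumerate}
\item[(i)] There is $y\in Q$ with $\Pr\big(f(x,\xi)-f(y,\xi)\ge\Gap_W(x)\big)\ge1-1/W$.
\item[(ii)] If $\varepsilon,\delta\ge0$ and $\Pr\big(f(x,\xi)-f(y,\xi)\le\varepsilon\big)\ge1/W-\delta$ for all $y\in Q$, then $\Gap_W(x)\le\varepsilon+W\delta MD$.
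\end{enumerate}
\end{lemma}

\section{Optimization up to Rescaling}\label{sec:main}

\subsection{Comparisons with the Past}

Algorithm~\ref{alg:dap} traces a polygonal path $x_0,x_1,\dots,x_N$ in $Q$. Each query compares a perturbed point of the current segment with a perturbed point of a random segment traced so far. The path is divided into epochs. The score $A_k$ records how much descent appeared to be available in epoch $k$, and the output is the starting point of an epoch with a low score.

\begin{algorithm}[t]
\caption{Descent against the past}\label{alg:dap}
\begin{algorithmic}[1]
\Require $x_0\in Q$; radii $0<h\le r$ with $h\le D/4$; epoch length $n$; even number of epochs $K$
\State $N\gets Kn$,\quad $G\gets d/h$,\quad $\alpha\gets h/(nr)$,\quad $\eta\gets r/(G\sqrt n)$
\For{$k=1,\dots,K$}
 \State $c_k\gets x_{(k-1)n}$,\quad $Q_k\gets Q\cap\B(c_k,r)$,\quad $v\gets c_k$
 \For{$t\in I_k:=\{(k-1)n+1,\dots,kn\}$}
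  \State $v_t\gets v$,\quad $x_t\gets x_{t-1}+\alpha(v_t-c_k)$
  \State draw $s\sim\Unif\{1,\dots,t\}$
  \State draw independently $Z\sim\Unif[x_{t-1},x_t]$, $Z'\sim\Unif[x_{s-1},x_s]$, $e$ and $u$
  \State $g_t\gets\frac tN\,G\cdot O(Z+he,\ Z'+hu)\,e$ \Comment{one comparison}
  \State $v\gets\Proj_{Q_k}(v_t-\eta g_t)$
 \EndFor
 \State $A_k\gets\max_{y\in Q_k}\ip{\frac1n\sum_{t\in I_k}g_t}{c_k-y}$
\EndFor
\State \Return $\hat x=c_k$, with $k$ uniform among the $K/2$ epochs of smallest $A_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
\textup{(a)} Let $0<\theta\le\frac14$. Run Algorithm~\ref{alg:dap} with $r=D$, $h=\theta D$, $K=2\lceil\theta^{-2}\rceil$ and $n=\lceil d^2\theta^{-4}\rceil$. It makes $N\le3d^2\theta^{-6}$ comparisons, and on every instance
\[
\E\Gap_W(\hat x)\le25\,MD\,\theta\,\log^{3/2}(12/\theta^2),\qquad W=\sqrt d\,\theta^{-2}.
\]
\textup{(b)} Suppose also that every sample loss is $\mu$-strongly convex on $Q$, with $\mu\ge0$. Let $0<\varepsilon\le MD$, $0<\delta<1$ and $r=\min\{D,\sqrt{2\varepsilon/\mu}\}$. There is a choice of $h,K,n$ for which $\Pr(\Gap_W(\hat x)>\varepsilon)\le\delta$, with
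\[
N=\widetilde O\Big(d^2\Big(\frac{Mr}{\varepsilon}\Big)^3\Big(\frac{MD}{\delta\varepsilon}\Big)^3\Big),
\qquad
W=O\Big(\sqrt d\cdot\frac{Mr}{\varepsilon}\cdot\frac{MD}{\delta\varepsilon}\Big).
\]
\end{theorem}

The proof and the parameters for part (b) are in Appendix~\ref{app:main}.

\paragraph{Discussion.}
The method descends on the mean answer against its history. For each sample, this score is a nondecreasing function of the loss. Its slope is proportional to the density of that sample's past loss values, and these slopes act as weights. The proof rests on two facts. First, one step changes the score function by at most $1/N$. The total available descent is therefore bounded, and most epochs are nearly stationary. Second, the weights cannot be small most of the time. The loss values of a sample lie in an interval of length $O(MD)$, so they must recur, even if the path never returns to the same place in $\R^d$. Because this recurrence is one-dimensional, the bound has no exponential factor.

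The parameters in part (a) do not involve $M$. The guarantee therefore applies to every convex Lipschitz representation of the same preferences. For example, one may first divide each nonconstant sample loss by its own Lipschitz constant.

Like the method ARDG of \cite{ksg}, the algorithm may query points within distance $h$ of $Q$. If $\B(c,\varrho)\subseteq Q$ and $h<\varrho$, running it on $c+(1-h/\varrho)(Q-c)$ keeps all queries in $Q$ and adds at most $MDh/\varrho$ to the error.

The same algorithm also handles Thurstone and Bradley--Terry raters whose noise levels are unknown and differ between raters.

\begin{proposition}[Noisy raters]\label{prop:noise}
Suppose the answer is $\sign(f(x,\xi)+\zeta-f(y,\xi)-\zeta')$, with ties broken at random. Assume that, given $\xi$, the variables $\zeta,\zeta'$ are i.i.d.\ and $\Pr(|\zeta|\le\sigma\mid\xi)\ge\frac12$. Then Theorem~\ref{thm:main}(a) holds with the error bound multiplied by $6(1+\sigma/(MD))$.
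\end{proposition}

The proof is in Appendix~\ref{app:noise}.

\subsection{Local Comparisons}

The usual two-point method, called ARDG in \cite{ksg}, is
\begin{equation}\label{eq:ardg}
x_{k+1}=\Proj_Q(x_k-\gamma_k\bar O_ke_k),
\end{equation}
where $e_k$ is uniform on the sphere and $\bar O_k$ averages $m\ge1$ answers at $(x_k+h_ke_k,\,x_k-h_ke_k)$. With an order oracle, it follows a weighted mean of the sample gradients at every step. One might expect it to solve the rescaled problem as well. It does not, because its weights vary with the point.

\begin{theorem}\label{thm:cycle}
Let $d=6$ and $Q=\B(0,2)$. There are six equally likely sample losses that are smooth, strongly convex and $2$-Lipschitz on $\B(0,3)$, a nonempty open set $U\subset Q$, and constants $\varepsilon_*,\gamma_*>0$ with the following property. Let $x_0\in U$, $m\ge1$, $0<h_k\le\gamma_*$ and $0<\gamma_k\le\gamma_*/\sqrt{k+1}$. With probability at least $\frac12$, the iterates \eqref{eq:ardg} satisfy
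\[
\Gap_W(x)\ge\varepsilon_*\qquad\text{for all }x\in\conv\{x_0,x_1,\dots\}\text{ and all }W\ge1.
\]
\end{theorem}

In the construction, disagreement among the samples drives three coordinates around a circle, in the spirit of Scarf's cyclic example for price adjustment \cite{scarf}. All samples agree on the best value of the other three coordinates, but this value moves and the method lags behind it. The proof is in Appendix~\ref{app:cycle}.

\section{Bounded Rescalings}\label{sec:bounded}

The bound $W$ in Theorem~\ref{thm:main} grows as the error decreases. We now fix $W$. Let
\[
\cL_N^W:=\inf_A\ \sup_{\text{instances}}\ \E\Gap_W(\hat x),
\]
where $A$ ranges over randomized algorithms that make at most $N$ queries in $Q\times Q$ and return $\hat x\in Q$.

\begin{theorem}\label{thm:bounded}
Let $Q=\B(0,R)$ and $N\ge1$.
\begin{enumerate}
\item[(a)] $\displaystyle \frac{MR}2\le\cL_N^1\le\frac{MR}2+\frac65MR\sqrt{\frac dN}$.
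\item[(b)] If $1\le W<d+1$, then $\displaystyle\cL_N^W\ge\frac{d+1-W}{d^2(d+1)^2}\,MR$.
\item[(c)] If $W\ge d+1$, then $\cL_N^W\to0$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bounded}. Returning the center of the ball has worst-case error $MR$. Part (a) thus says that, for the original mean, uncalibrated comparisons are worth exactly a factor of two. This factor is attained by a two-point method with weight decay. The algorithm in part (c) uses a net and is not efficient.

\section{Conclusion}

Rescaling is the only obstruction to convex optimization with a Stochastic Order Oracle, in the following sense: polynomially many comparisons solve a rescaled problem that has the same oracle as the true one. Comparisons with the past achieve this, whereas the standard two-point method does not. A fixed bound on the rescaling permits vanishing error on the ball exactly when it is at least $d+1$.

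\paragraph{Limitations and open problems.}
We have no lower bound matching the exponents of Theorem~\ref{thm:main}. We do not know whether polynomially many queries suffice with $W$ polynomial in $d$ and independent of $\varepsilon$, or whether the dependence on $1/\delta$ can be made logarithmic. The weight depends on the output and is not computed, and the resulting notion of efficiency is weak Pareto optimality. Theorem~\ref{thm:cycle} concerns one method, so it remains open whether distant comparisons are necessary for a polynomial bound. We report no experiments.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Duality and Smoothing}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:dual}}

Write $\Delta_y:=f(x,\xi)-f(y,\xi)$, so that $|\Delta_y|\le MD$. The map $(w,y)\mapsto\E[w\Delta_y]$ is affine in $w$ on the convex set $\cW_W$. It is concave and continuous in $y$ on the compact convex set $Q$. Under these conditions the minimax theorem \cite{fan} gives
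\begin{equation}\label{eq:dual}
\Gap_W(x)=\max_{y\in Q}\ \inf_{w\in\cW_W}\E[w\Delta_y].
\end{equation}

(i) Take a maximizer $y$ and let $E=\{\Delta_y<\Gap_W(x)\}$. If $\Pr(E)>1/W$, then $w=\one_E/\Pr(E)$ lies in $\cW_W$ and $\E[w\Delta_y]<\Gap_W(x)$. This contradicts \eqref{eq:dual}.

(ii) Fix $y$ and let $E=\{\Delta_y\le\varepsilon\}$. If $\Pr(E)\ge1/W$, take $w=\one_E/\Pr(E)$. Otherwise take $w=W$ on $E$ and $w=(1-W\Pr(E))/(1-\Pr(E))\le1$ off $E$. In both cases $w\in\cW_W$ and $\E[w\one_{E^c}]\le W\delta$. Hence $\E[w\Delta_y]\le\varepsilon+W\delta MD$, and \eqref{eq:dual} gives the claim. \qed

\subsection{Smoothing of discontinuous functions}

The scores used below need not be continuous, so we prove the smoothing facts directly. For a bounded Borel function $b:\R^d\to\R$, define
\[
b^h(x):=\E\,b(x+hu),\qquad \nabla_hb(x):=\frac dh\,\E\big[b(x+he)\,e\big].
\]

\begin{lemma}\label{lem:chord}
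\textup{(i)} If $Z\sim\Unif[x,x']$, then $b^h(x')-b^h(x)=\E\ip{\nabla_hb(Z)}{x'-x}$.

\textup{(ii)} If $|b|\le1$, then $\|\nabla_hb\|\le\sqrt d/h$.

\textup{(iii)} Let $F$ be convex and Lipschitz, let $\gamma>0$, and suppose $F(p+z)\le F(p)-\gamma$ for all $p\in\B(x,h)$. Then $F(x+hu)$ has a density. Moreover, let $\varphi:\R\to\R$ be bounded and let $\rho\ge0$ be Borel, with $\varphi(s')-\varphi(s)\ge\int_s^{s'}\rho$ for all $s<s'$. Then
\[
\ip{\nabla_h(\varphi\circ F)(x)}{-z}\ \ge\ \gamma\,\E\,\rho\big(F(x+hu)\big).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $a$. Let $P=\{p\perp a:\|p\|<h\}$ and $\ell_p=\sqrt{h^2-\|p\|^2}$, and let $V_h$ be the volume of $\B(0,h)$. The sphere of radius $h$ has area $dV_h/h$. Projecting either hemisphere onto $P$ multiplies its area element by $|\ip ea|$. Hence
\begin{equation}\label{eq:chord}
\ip{\nabla_hb(x)}a=\frac1{V_h}\int_P\big[b(x+p+\ell_pa)-b(x+p-\ell_pa)\big]\,dp .
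\end{equation}
For $d=1$, the integral means evaluation at $p=0$.

(i) Write $x'-x=La$ and $\beta(\tau)=b(x+p+\tau a)$. Then
\[
\int_{-\ell_p}^{\ell_p}\big[\beta(\tau+L)-\beta(\tau)\big]d\tau=\int_0^L\big[\beta(\tau+\ell_p)-\beta(\tau-\ell_p)\big]d\tau .
\]
Integrate over $P$, divide by $V_h$, and use \eqref{eq:chord}.

(ii) This follows from $\E|\ip ea|\le1/\sqrt d$.

(iii) Take $a=z/\|z\|$ and $F_p(\tau)=F(x+p+\tau a)$. By convexity, $F_p'\le-\gamma/\|z\|$ almost everywhere on $[-\ell_p,\ell_p]$. So $F_p$ is decreasing and bi-Lipschitz there, and preimages of null sets are null. By Fubini's theorem, $F(x+hu)$ has a density. A change of variables gives
\[
\varphi(F_p(-\ell_p))-\varphi(F_p(\ell_p))\ge\int_{-\ell_p}^{\ell_p}\rho(F_p)\,|F_p'|\,d\tau\ge\frac\gamma{\|z\|}\int_{-\ell_p}^{\ell_p}\rho(F_p)\,d\tau .
\]
Integrate over $P$, multiply by $\|z\|/V_h$, and use \eqref{eq:chord}.
\end{proof}

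We also use the standard bound for projected gradient steps. If $v_{t+1}=\Proj_C(v_t-\eta g_t)$ with $C$ closed and convex and $\|g_t\|\le G$, then for every $y\in C$,
\begin{equation}\label{eq:ogd}
\sum_{t=1}^n\ip{g_t}{v_t-y}\le\frac{\|v_1-y\|^2}{2\eta}+\frac{\eta nG^2}2 .
\end{equation}
It follows by summing $\|v_{t+1}-y\|^2\le\|v_t-y\|^2-2\eta\ip{g_t}{v_t-y}+\eta^2G^2$.

\section{Descent against the Past}\label{app:main}

\subsection{Preliminaries}

For $t\in I_k$ we have $x_t=c_k+\alpha\sum_{s\in I_k,\,s\le t}(v_s-c_k)$, where $v_s\in Q_k$ and $\alpha n=h/r\le1$. Therefore
\begin{equation}\label{eq:local}
[x_{t-1},x_t]\subseteq Q\cap\B(c_k,h)\qquad(t\in I_k).
\end{equation}
Given the path, let $\pi_s$ be the law of $Z_s+hu$, where $Z_s\sim\Unif[x_{s-1},x_s]$ is independent of $u$. Define the scores
\[
b_t(x,\xi):=\frac1N\sum_{s=1}^t\int\sign\big(f(x,\xi)-f(y,\xi)\big)\,\pi_s(dy),\qquad B_t(x):=\E_\xi\,b_t(x,\xi).
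\]
Then $|b_t|\le1$, $B_0=0$ and $|B_t-B_{t-1}|\le1/N$. The points $x_0,\dots,x_t$ are determined before the random draws of step $t$. Conditionally on everything before these draws, the mean of $g_t$ is
\begin{equation}\label{eq:mean}
\bar g_t=\E_{Z_t}\nabla_hB_t(Z_t)=\E_\xi\E_{Z_t}\nabla_hb_t(Z_t,\xi).
\end{equation}
Let $\bar A_k$ be defined like $A_k$, with $\bar g_t$ in place of $g_t$. Both scores are nonnegative, since $c_k\in Q_k$.

\subsection{Auxiliary lemmas}

\begin{lemma}[Most epochs are nearly stationary]\label{lem:descent}
We have
\[
\E\Big[\frac1K\sum_{k=1}^KA_k\Big]\le\frac{2r}{hK}+\frac{rG}{\sqrt n},
\qquad
\E\max_k|A_k-\bar A_k|\le rG\sqrt{\frac{8\log(2\mathrm eK)}n}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ogd}, $\sum_{t\in I_k}\ip{g_t}{v_t-y}\le rG\sqrt n$ for all $y\in Q_k$. Since $c_k-v_t=(x_{t-1}-x_t)/\alpha$, it follows that
\[
A_k\le\frac{rG}{\sqrt n}+\frac rh\sum_{t\in I_k}\ip{g_t}{x_{t-1}-x_t}.
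\]
By \eqref{eq:mean} and Lemma~\ref{lem:chord}(i), $\E\ip{g_t}{x_{t-1}-x_t}=\E[B_t^h(x_{t-1})-B_t^h(x_t)]$. On every path,
\[
\sum_{t=1}^N\big[B_t^h(x_{t-1})-B_t^h(x_t)\big]=\sum_{t=1}^N\big(B_t^h-B_{t-1}^h\big)(x_{t-1})-B_N^h(x_N)\le2 .
\]
This proves the first bound.

Next, $|A_k-\bar A_k|\le r\|S_k\|/n$, where $S_k=\sum_{t\in I_k}(g_t-\bar g_t)$. This is a sum of $n$ martingale differences in $\R^d$ of norm at most $2G$. For such sums, \cite[Theorem 3.5]{pinelis} gives $\Pr(\|S_k\|\ge a)\le2\exp(-a^2/(8nG^2))$. By a union bound, $\max_k\|S_k\|^2/(8nG^2)$ exceeds $\log(2K)+\tau$ with probability at most $\mathrm e^{-\tau}$. Its mean is therefore at most $\log(2\mathrm eK)$, and Jensen's inequality gives the second bound.
\end{proof}

The next lemma holds for each realization of the path. In particular, $J$, $\gamma$ and the points $y_k$ may depend on the whole run. The sample $\xi$ is only a variable of integration.

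\begin{lemma}[Dominated epochs are not stationary on average]\label{lem:collision}
Let $\gamma>0$ and $W\ge8$. Let $J$ be a nonempty set of epochs such that, for each $k\in J$, some $y_k\in Q_k$ satisfies
\begin{equation}\label{eq:dominated}
\Pr_\xi\big(f(c_k,\xi)-f(y_k,\xi)\ge\gamma+4Mh\big)\ge1-1/W .
\end{equation}
Then
\[
\frac1{|J|}\sum_{k\in J}\bar A_k\ \ge\ \frac{\gamma}{2MD}\cdot\frac{|J|}K-\frac{r\sqrt d}{Wh}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Fix $\xi$ and write $F=f(\cdot,\xi)$. Let $J_\xi$ be the set of $k\in J$ for which the event in \eqref{eq:dominated} occurs, and let $T=\bigcup_{k\in J_\xi}I_k$. For $k\in J$ and $t\in I_k$, put
\[
z_k:=y_k-c_k,\qquad a_t(\xi):=\E_{Z_t}\ip{\nabla_hb_t(Z_t,\xi)}{-z_k}.
\]
If $k\in J_\xi$ and $p\in\B(c_k,2h)$, then
\[
F(p+z_k)-F(p)\le F(y_k)-F(c_k)+4Mh\le-\gamma .
\]
By \eqref{eq:local}, Lemma~\ref{lem:chord}(iii) applies at every point of $[x_{t-1},x_t]$ for $t\in I_k$. So for each $t\in T$, the law of $F$ under $\pi_t$ has a density $\rho_t$. All these densities are supported in $F(Q+\B(0,h))$, an interval of length at most $M(D+2h)\le\frac32MD$.

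\emph{Step 2.} We have $b_t(\cdot,\xi)=\varphi_t\circ F$, where
\[
\varphi_t(\lambda)=\frac1N\sum_{s\le t}\int\sign(\lambda-F(y))\,\pi_s(dy).
\]
Every term is nondecreasing in $\lambda$. A term with $s\in T$ is absolutely continuous with derivative $2\rho_s/N$. For $t\in T$, apply Lemma~\ref{lem:chord}(iii) with $\rho=\frac2N\sum_{s\in T,\,s\le t}\rho_s$ and average over $Z_t$. This gives
\begin{equation}\label{eq:pair}
a_t(\xi)\ge\frac{2\gamma}N\sum_{s\in T,\ s\le t}\int\rho_s\rho_t .
\end{equation}

\emph{Step 3.} The integral in \eqref{eq:pair} is symmetric in $s$ and $t$. Summing over $t\in T$ and using the Cauchy--Schwarz inequality on the common support,
\begin{equation}\label{eq:square}
\sum_{t\in T}a_t(\xi)\ge\frac\gamma N\int\Big(\sum_{t\in T}\rho_t\Big)^2\ge\frac\gamma N\cdot\frac{|T|^2}{\frac32MD}=\frac{n\gamma\,|J_\xi|^2}{\frac32MDK}.
\end{equation}

\emph{Step 4.} For steps in the epochs of $J\setminus J_\xi$, Lemma~\ref{lem:chord}(ii) gives $a_t(\xi)\ge-r\sqrt d/h$. By \eqref{eq:dominated}, $\E_\xi|J\setminus J_\xi|\le|J|/W$. Hence $\E_\xi|J_\xi|^2\ge(7/8)^2|J|^2\ge\frac34|J|^2$. Using \eqref{eq:mean},
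\[
\sum_{k\in J}\bar A_k\ge\frac1n\,\E_\xi\sum_{k\in J}\sum_{t\in I_k}a_t(\xi)\ge\frac{\gamma|J|^2}{2MDK}-\frac{|J|\,r\sqrt d}{Wh}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Call an epoch \emph{retained} if it is among the $K/2$ epochs from which the output is drawn. The scores are nonnegative, so each retained epoch has $A_k\le\frac2K\sum_jA_j$. Put
\[
\Theta:=\frac2K\sum_kA_k+\max_k|A_k-\bar A_k|+\frac{r\sqrt d}{Wh},\qquad\kappa:=\frac rh,\qquad L:=\log(2\mathrm eK).
\]
By Lemma~\ref{lem:collision}, every set $J$ of retained epochs that satisfies \eqref{eq:dominated} obeys
\begin{equation}\label{eq:master}
\gamma\,|J|/K\le2MD\,\Theta .
\end{equation}
By Lemma~\ref{lem:descent},
\begin{equation}\label{eq:theta}
\E\Theta\le\frac{4\kappa}K+\frac{d\kappa}{\sqrt n}\big(2+\sqrt{8L}\big)+\frac{\kappa\sqrt d}W .
\end{equation}

\paragraph{Part (a).}
Here $\kappa=1/\theta$, $Q_k=Q$ and $W\ge16$. Since $\theta\le\frac14$, we have $32\le K\le\frac{17}8\theta^{-2}$ and $n\le\frac{257}{256}d^2\theta^{-4}$. Thus $N\le3d^2\theta^{-6}$ and $5\le L\le\log(12/\theta^2)$. By \eqref{eq:theta},
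\[
\E\Theta\le\theta\big(5+\sqrt{8L}\big)\le6\theta\sqrt L .
\]
Let $\Gamma_1\ge\dots\ge\Gamma_{K/2}$ be the values of $\Gap_W(c_k)$ over the retained epochs. If $\Gamma_j>4Mh$, then by Lemma~\ref{lem:dual}(i) the first $j$ of these epochs satisfy \eqref{eq:dominated} with $\gamma=\Gamma_j-4Mh$. So, by \eqref{eq:master}, for every $j$ we have
\[
\Gamma_j\le4Mh+2MD\,\Theta K/j .
\]
Averaging over $j$ and using $\sum_{j\le K/2}1/j\le L$, we obtain
\[
\E\Gap_W(\hat x)\le4MD\theta+4MDL\,\E\Theta\le25MD\,\theta L^{3/2}.
\]

\paragraph{Part (b).}
Choose
\[
h=\frac\varepsilon{8M},\qquad a=\frac{\delta\varepsilon}{48MD},\qquad K=2\Big\lceil\frac\kappa a\Big\rceil,\qquad n=\Big\lceil\frac{8Ld^2\kappa^2}{a^2}\Big\rceil,\qquad W=\frac{\kappa\sqrt d}a .
\]
Restricting a sample loss to a diameter of $Q$ shows that $\mu D\le2M$. Hence $r\ge\varepsilon/M=8h$. Also $h\le D/8$ and $W\ge8$, so the lemmas apply. The values of $N$ and $W$ have the stated orders, and \eqref{eq:theta} gives $\E\Theta\le6a$.

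Suppose $\Gap_W(c_k)>\varepsilon$. By Lemma~\ref{lem:dual}(i), some $y\in Q$ improves on $c_k$ by at least $\varepsilon$ on an event of probability at least $1-1/W$. If $\|y-c_k\|\le r$, put $y_k=y$. Otherwise $r<D$, so $\mu r^2=2\varepsilon$. In that case put $\lambda=r/\|y-c_k\|$ and $y_k=c_k+\lambda(y-c_k)$. On the same event, strong convexity gives
\[
f(c_k,\xi)-f(y_k,\xi)\ge\lambda\varepsilon+\tfrac\mu2\lambda(1-\lambda)\|y-c_k\|^2\ge\lambda\varepsilon+(1-\lambda)\tfrac\mu2r^2=\varepsilon .
\]
So the set $J$ of retained epochs with $\Gap_W(c_k)>\varepsilon$ satisfies \eqref{eq:dominated} with $\gamma=\varepsilon/2$. By \eqref{eq:master},
\[
\Pr(\Gap_W(\hat x)>\varepsilon)=\E\frac{2|J|}K\le\frac{8MD}\varepsilon\,\E\Theta\le\delta .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

Define $b_t(x,\xi)$ using the mean of the noisy answer given $\xi$. Identity \eqref{eq:mean} and Lemma~\ref{lem:descent} are unchanged.

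In Lemma~\ref{lem:collision} we now have $b_t(x,\xi)=\E_\zeta\,\tilde\varphi_t(F(x)+\zeta)$, where $\tilde\varphi_t$ is built from the laws of $F(Y)+\zeta'$ with $Y\sim\pi_s$. For $s\in T$, this law has a density $\tilde\rho_s$, the convolution of $\rho_s$ with the conditional law of the noise. Apply Lemma~\ref{lem:chord}(iii) to $F+\zeta$ and average over $\zeta$. Since $\zeta$ and $\zeta'$ have the same conditional law, we get \eqref{eq:pair} with $\tilde\rho_s\tilde\rho_t$ in place of $\rho_s\rho_t$.

Each $\tilde\rho_t$ has mass at least $\frac12$ on a common interval of length $\frac32MD+2\sigma$. Thus \eqref{eq:square} holds with $\frac32MD$ replaced by $6MD+8\sigma$. This multiplies the right-hand side of \eqref{eq:master}, and hence the final bound, by at most $6(1+\sigma/(MD))$. \qed

\section{Failure of the Two-Point Method}\label{app:cycle}

In this section and the next, $\beta_d:=\E|\ip ea|$ for a unit vector $a$. By rotational symmetry,
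\begin{equation}\label{eq:sign}
\E[\sign(\ip ge)\,e]=\beta_d\,g/\|g\|\qquad(g\ne0).
\end{equation}
Writing a standard Gaussian vector as its norm times $e$ shows that $\beta_d\ge\sqrt{2/(\pi d)}$.

\subsection{Proof of Theorem~\ref{thm:cycle}}

\emph{Step 1: the instance.}
Write $x=(p,s)\in\R^3\times\R^3$, take indices modulo $3$, and let $\one=(1,1,1)$. Let $\xi=(i,\sigma)$ be uniform on $\{1,2,3\}\times\{\pm1\}$. For a small $\tau>0$, define
\begin{gather*}
f(x,\xi)=\sigma p_{i+1}+\tau G_i(p)+\tfrac\tau2\|s-\tau\phi(p)\|^2,\\
G_i(p)=\tfrac32(p_i+6p_{i+1})^2+\tfrac34\|p\|^2+\tfrac38\|p\|^4,\qquad\phi(p)=p+\|p\|^2\one .
\end{gather*}
On $\B(0,3)$ the gradient has norm $1+O(\tau)$. The Hessian form in the direction $(p',s')$ is at least
\[
\tau\big[(\tfrac32-O(\tau))\|p'\|^2+\|s'-\tau D\phi(p)p'\|^2\big].
\]
So for small $\tau$ the losses are strongly convex and $2$-Lipschitz on this ball, and their gradients have norm at least $\frac12$.

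\emph{Step 2: the mean field.}
Let $\nu(x)=\E_\xi[\nabla f/\|\nabla f\|]$ and $q=s/\tau$. Let $\mathbf e_j$ be the coordinate vectors of $\R^3$. Uniformly over bounded $(p,q)$,
\[
\nabla_pf=\sigma\mathbf e_{i+1}+\tau\nabla G_i(p)+O(\tau^3),\qquad\nabla_sf=\tau^2(q-\phi(p)).
\]
The $p$-component of the normalized gradient is therefore $\sigma\mathbf e_{i+1}+\tau(I-\mathbf e_{i+1}\mathbf e_{i+1}^\top)\nabla G_i+O(\tau^2)$. Averaging over $\xi$ gives
\begin{equation}\label{eq:field}
\nu_p=\tau V(p)+O(\tau^2),\qquad\nu_s/\tau=\tau(q-\phi(p))+O(\tau^2),
\end{equation}
where $V(p)=p+6Sp+(1+\|p\|^2)p$ and $(Sp)_i=p_{i+1}$. Since $S+S^\top=\one\one^\top-I$,
\[
V(p)=(\|p\|^2-1)p+3\ip\one p\one-\Omega p,\qquad\Omega:=3(S^\top-S).
\]
The matrix $\Omega$ is skew-symmetric, with $\Omega\one=0$ and $\Omega^2=-27I$ on $\one^\perp$. Put $H=(I+\Omega)^{-1}$, so that $H\one=\one$ and $\|H\|\le1$.

\emph{Step 3: a Lyapunov function.}
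Define
\[
a=\ip\one p,\qquad b=\|p\|^2-1,\qquad c=q-Hp-\one,\qquad\Lambda=18(a^2+b^2)+\|c\|^2 .
\]
Along the flow $\dot p=-V(p)$, $\dot q=\phi(p)-q$, we have
\[
\dot a=-(9+b)a,\qquad\dot b=-2b(1+b)-6a^2,\qquad\dot c=-c+b(\one+Hp)+3a\one .
\]
On $\{\Lambda\le1\}$ we have $|b|\le\frac14$ and $\|\one+Hp\|\le3$. Hence
\begin{align*}
\tfrac{d}{dt}(a^2+b^2)&=-(18+14b)a^2-4(1+b)b^2\le-3(a^2+b^2),\\
\tfrac d{dt}\|c\|^2&\le-\|c\|^2+\|b(\one+Hp)+3a\one\|^2\le-\|c\|^2+36(a^2+b^2).
\end{align*}
So $\dot\Lambda\le-\Lambda$ on this set, which is bounded in $(p,q)$ independently of $\tau$. Now regard $\Lambda$ as a function of $x$. By \eqref{eq:field}, $\ip{\nabla\Lambda}\nu\ge\tau\Lambda-O(\tau^2)$ on $\{\Lambda\le1\}$. Fix $\tau$ so small that Step 1 applies and the following hold:
\begin{itemize}
\item $\{\Lambda\le1\}\subset\B(0,\frac32)$;
\item $(p,\tau\phi(p))\in Q$ whenever $\|p\|^2\le\frac54$;
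\item $\ip{\nabla\Lambda}\nu\ge\tau/32$ on the shell $\Sigma:=\{\frac1{16}\le\Lambda\le\frac14\}$.
\end{itemize}

\emph{Step 4: the convex hull is dominated.}
Let $x\in\conv\{\Lambda\le\frac14\}$. Since $a$ and $c$ are affine in $x$ and $\|p\|^2$ is convex, we have $a^2\le\frac1{72}$, $\|c\|\le\frac12$ and $\|p\|^2\le\frac54$. Write
\[
q-\phi(p)=c+(H-I)p+(1-\|p\|^2)\one .
\]
The matrix $H-I=-\Omega H$ annihilates $\one$. It maps $\one^\perp$ to itself and multiplies squared lengths there by $27/28$. Consequently
\[
\big\|(H-I)p+(1-\|p\|^2)\one\big\|^2=\tfrac{27}{28}\big(\|p\|^2-\tfrac{a^2}3\big)+3(1-\|p\|^2)^2\ge\tfrac{27}{28}-\tfrac1{12}-\tfrac1{216}>\big(\tfrac56\big)^2 .
\]
Thus $\|q-\phi(p)\|\ge\frac13$. Moving from $x$ to $(p,\tau\phi(p))\in Q$ lowers every sample loss by $\frac{\tau^3}2\|q-\phi(p)\|^2\ge\tau^3/18=:\varepsilon_*$. Hence $\Gap_W(x)\ge\varepsilon_*$ for every $W$.

\emph{Step 5: the iterates are trapped.}
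On $Q$ we have $f(x+he,\xi)-f(x-he,\xi)=2h(\ip{\nabla f}e+O(h))$ and $\|\nabla f\|\ge\frac12$. The sign of this difference therefore differs from $\sign\ip{\nabla f}e$ with probability $O(h)$. By \eqref{eq:sign}, the conditional mean of $\bar O_ke_k$ is $\beta_6\nu(x_k)+O(h_k)$.

Write $\Lambda_k=\Lambda(x_k)$. By Taylor's formula and Step 3, there are constants $C,c_0>0$ such that the following hold for all sufficiently small $\gamma_*$. If $\Lambda_k\le\frac14$, the projection is inactive and $|\Lambda_{k+1}-\Lambda_k|\le C\gamma_k\le\frac1{16}$. If $x_k\in\Sigma$, the conditional mean of $\Lambda_{k+1}-\Lambda_k$ is at most $-c_0\gamma_k$.

Fix $j$ and put $\lambda_j=2c_0\sqrt{j+1}/(C^2\gamma_*)$. For $k\ge j$ and $x_k\in\Sigma$, Hoeffding's lemma bounds the conditional mean of $\exp(\lambda_j(\Lambda_{k+1}-\Lambda_k))$ by
\[
\exp\big(-\lambda_jc_0\gamma_k+\lambda_j^2C^2\gamma_k^2/2\big)\le1 .
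\]
So $(\exp(\lambda_j\Lambda_k))_{k\ge j}$, stopped on leaving $\Sigma$, is a supermartingale. Starting from $\Lambda_j\in[\frac1{16},\frac18]$, the probability of leaving $\Sigma$ upward is thus at most $\mathrm e^{-\lambda_j/8}$.

Take $U=\{\Lambda<\frac1{16}\}$. A path that starts in $U$ and leaves $\{\Lambda\le\frac14\}$ must make such a crossing from some time $j$. This has probability at most $\sum_j\mathrm e^{-\lambda_j/8}$, which is at most $\frac12$ for small $\gamma_*$. Step 4 completes the proof. \qed

\section{Bounded Rescalings}\label{app:bounded}

\subsection{Proof of Theorem~\ref{thm:bounded}(a)}

\emph{Step 1: lower bound.}
We use the rescaling argument of \cite{saha,ksg} with extreme factors. Let $\xi$ be a fair sign, $a$ a unit vector and $0<\tau<1$. For $\sigma=\pm1$, let $f_\sigma(x,\xi)$ equal $M\xi\ip ax$ if $\xi=\sigma$, and $\tau M\xi\ip ax$ otherwise. The two instances have the same oracle. Their means are $\pm\frac12(1-\tau)M\ip ax$, so the two errors at any point sum to $(1-\tau)MR$. Letting $\tau\downarrow0$ gives $\cL_N^1\ge MR/2$.

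\emph{Step 2: the algorithm.}
Fix $0<h<R/2$. Put $h'=h^2/R$, $Q'=\B(0,R-2h)$ and $G=1+1/\beta_d$. Start at $x_1=0$. At step $t$, draw $u$ and $e$, set $X=x_t+hu$, and update
\[
g_t=\frac{O(X+h'e,\ X-h'e)\,e}{\beta_d}+\frac{x_t}R,\qquad x_{t+1}=\Proj_{Q'}\Big(x_t-\frac R{G\sqrt N}\,g_t\Big).
\]
Return $\hat x=\frac1N\sum_{t\le N}x_t$. All queries lie in $Q$, and $\|g_t\|\le G$. Below, the constants in $O(h)$ depend only on $d,M,R$.

Each sample loss is differentiable at $X$ almost surely. Let $\mathbf n$ be its normalized gradient there, with $\mathbf n=0$ if the gradient vanishes. Let $\nu(x)$ be the mean of $\mathbf n$ over $u$ and $\xi$ when $X=x+hu$.

Fix $\xi$ and $e$. On a line parallel to $e$, the minimizers of the loss form an interval, possibly empty or unbounded. The sign of the queried difference equals $\sign\ip{\mathbf n}e$ unless $X$ is within $h'$ of an endpoint of this interval. This excludes length at most $4h'$ on each line, and so has probability $O(h'/h)=O(h)$. By \eqref{eq:sign},
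\[
\E[g_t\mid x_t]=\nu(x_t)+x_t/R+O(h).
\]

\emph{Step 3: the error.}
Let $x\in Q'$, $y\in Q$ and $X=x+hu$. Convexity and the Lipschitz bound give
\[
f(X,\xi)-f(y,\xi)\le M\max\{\ip{\mathbf n}{x-y},0\}+Mh\le\tfrac M2\big(\ip{\mathbf n}{x-y}+\|x-y\|\big)+Mh .
\]
Since $\|x-y\|^2=2\ip x{x-y}+\|y\|^2-\|x\|^2$, we also have
\[
\|x-y\|\le\frac{R^2+\|x-y\|^2}{2R}\le R+\frac{\ip x{x-y}}R .
\]
Write $f(x)=\E_\xi f(x,\xi)$. Jensen's inequality gives $f(x)\le\E f(X)$, and therefore
\[
f(x)-f(y)\le\frac{MR}2+\frac M2\ip{\nu(x)+x/R}{x-y}+Mh .
\]
Let $y$ minimize $f$ over $Q'$, so that $f(y)\le\min_Qf+2Mh$. Apply the last display at each $x_t$, average, and use Step 2 and \eqref{eq:ogd}:
\[
\E f(\hat x)-\min_Qf\le\frac{MR}2+\frac{MRG}{2\sqrt N}+O(h).
\]
Finally, $G/2\le\frac12(1+\sqrt{\pi d/2})\le\frac65\sqrt d$. The bound is uniform over instances, so we may let $h\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}(b)}

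Let $a_0,\dots,a_d$ be unit vectors with $\ip{a_i}{a_j}=-1/d$ for $i\ne j$. Let $\xi$ be uniform on $\{0,\dots,d\}$ and let $0<\tau<1$. In instance $j$, sample $i\ne j$ has loss $M\ip{a_i}x$, and sample $j$ has loss $\tau M\ip{a_j}x$. All $d+1$ instances have the same oracle.

Fix $x\in Q$. The simplex with vertices $a_i$ contains $\B(0,1/d)$, so some $j$ satisfies $\ip{a_j}x\le-\|x\|/d$. Put $y=x+Ra_j/d$. Then
\[
\|y\|^2\le\|x\|^2-2R\|x\|/d^2+R^2/d^2\le R^2,
\]
because the middle expression is convex in $\|x\|$ and is at most $R^2$ at $\|x\|=0$ and $\|x\|=R$. So $y\in Q$.

In instance $j$, moving from $x$ to $y$ lowers each loss $i\ne j$ by $MR/d^2$ and raises loss $j$ by $\tau MR/d$. A weight in $\cW_W$ puts mass at most $W/(d+1)$ on sample $j$. Hence, in this instance,
\[
\Gap_W(x)\ge\Big(1-\frac W{d+1}\Big)\frac{MR}{d^2}-\frac{\tau MR}d .
\]
The gaps in the other instances are nonnegative, and the output has the same law in all of them. Averaging over the instances and letting $\tau\downarrow0$ proves the claim. \qed

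\subsection{Proof of Theorem~\ref{thm:bounded}(c)}

It suffices to treat $W=d+1$. Write $\omega(x,y)=\E\,O(x,y)$ and $\omega_*=1-\frac2{d+1}$.

\emph{Step 1.}
We claim that if $x\in\conv T$ and $|T|\le d+1$, then $\omega(x,y)\le\omega_*$ for some $y\in T$. Write $x$ as a convex combination of $y_1,\dots,y_m\in T$ with positive coefficients. If $m=1$, then $\omega(x,y_1)=0\le\omega_*$. Let $m\ge2$. For each $\xi$, convexity implies that either some $f(y_i,\xi)$ exceeds $f(x,\xi)$, or all of them equal it. In both cases $\sum_i\sign(f(x,\xi)-f(y_i,\xi))\le m-2$. Taking expectations gives $\min_i\omega(x,y_i)\le1-2/m\le\omega_*$.

\emph{Step 2.}
Fix $h,\delta>0$ and a finite $h$-net $Y\subset Q$. Choose a finite set $X\subset Q$ such that $X\cap\conv T$ is an $h$-net of $\conv T$ for every $T\subseteq Y$ with $|T|\le d+1$. For $y\in Y$, define the closed set
\[
C_y:=Q\cap\bigcup\big\{\B(x,h):x\in X,\ \omega(x,y)\le\omega_*\big\}.
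\]
By Carath\'eodory's theorem and Step 1, $\conv T\subseteq\bigcup_{y\in T}C_y$ for every $T\subseteq Y$. The KKM lemma \cite{kkm} states that closed sets with this covering property have a common point. So $\bigcap_{y\in Y}C_y\ne\emptyset$.

\emph{Step 3.}
Query every pair in $X\times Y$ often enough that, with probability at least $1-\delta$, all empirical means $\hat\omega$ are within $\delta$ of $\omega$. By Hoeffding's inequality, the number of queries needed does not depend on the instance. Define $\hat C_y$ like $C_y$, using the condition $\hat\omega(x,y)\le\omega_*+\delta$. Return a point $\hat x\in\bigcap_y\hat C_y$, or $0$ if there is none.

Suppose the estimates are accurate. Then $\hat C_y\supseteq C_y$, so the intersection is nonempty. For each $y\in Q$ there are $y'\in Y$ and $x\in X$ with $\|y-y'\|\le h$, $\|x-\hat x\|\le h$ and $\omega(x,y')\le\omega_*+2\delta$. Therefore
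\[
\Pr_\xi\big(f(\hat x,\xi)-f(y,\xi)\le2Mh\big)\ge\Pr_\xi\big(f(x,\xi)\le f(y',\xi)\big)\ge\frac{1-\omega(x,y')}2\ge\frac1{d+1}-\delta .
\]
By Lemma~\ref{lem:dual}(ii), and allowing for the failure event, $\E\Gap_{d+1}(\hat x)\le2Mh+(d+2)\delta MD$. Since $h$ and $\delta$ are arbitrary, $\cL_N^{d+1}\to0$. \qed

\end{document}
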